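# The price of looking forward: noise, memory and persistent excitation in predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much past data a controller must record to guarantee persistent excitation against worst-case bounded disturbances. Let $n$ be the state dimension and $\delta$ the ratio of the disturbance bound to the regulation radius. For any plant with a bounded regressor, if some controller guarantees excitation, then so does a periodic one that only looks forward. That guarantee can be exponentially weak. If one row of the linear part of the dynamics is to be identified, no forward-looking controller achieves a normalized excitation rate above $C\exp(-cn\delta^4)$. We extend this bound to controllers that record $b$ bits and $D<n$ continuous functions of the state per sample. For fully actuated plants with the state as regressor and $\delta\le1/100$, we prove a lower bound of the same form, differing only in universal constants. For these plants, $n$ integrators approach the exact optimum $(1-2\delta)^2$ whenever $\delta<1/2$. The constructions take the model as known or count its error as disturbance. In an example with unknown parameters, the gap separates polynomial from exponential identification time.

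## 1 Introduction

An adaptive controller has to keep the state near its target and also move it enough to learn the parameters (Feldbaum, 1960). The usual certificate for the second task is persistent excitation (PE), whose loss leads to drift and bursting (Anderson, 1985). This paper studies what a controller must remember in order to give that certificate when the disturbance is only known to be bounded.

Most exciting controllers look backwards. In model predictive control (MPC), Genceli and Nikolaou (1996) and Marafioti et al. (2014) constrain the new input using stored data. In experiment design, Mania et al. (2022) and van Waarde (2022) steer towards directions missing from the data collected so far. Brüggemann and Bitmead (2020) showed that this storage can be avoided: an MPC that tracks a periodic PE reference has a PE closed loop, provided that the disturbance and the initial errors are small enough. They did not quantify how small, or what is lost by discarding the past. Recent adaptive MPC handles large disturbances for stable plants (Köhler, 2026), but its guarantees concern tracking and not excitation.

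It is well known that disturbances can undo excitation. Narendra and Annaswamy (1986) require the excitation to dominate the disturbance, and Coulson et al. (2023) quantify the excitation delivered by a given input. Wang et al. (2026) observe that a bounded disturbance can destroy the rank of the data, and design inputs online. Shakouri et al. (2026) study universal inputs for set-membership identification, and Peregudin and Dinh (2026) find exact noise limits for scalar experiments. Worst-case identification of impulse responses in the $\ell_1$ norm takes exponential time for every input (Dahleh et al., 1993; Poolla and Tikku, 1994).

To our knowledge, no earlier result bounds the excitation achievable by *all* feedback laws with a given memory. The difficulty is that even a memoryless law sees the state exactly. It can amplify the disturbance's attempt to hide a direction, and it can write messages to itself into the plant state.

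In this work, we give such a bound and show that it is attained. For a controller that records $b$ bits and $D<n$ real numbers per sample, define

$$
\Gamma(t)=n\delta^2\left(t\,\delta\,2^{-b/n}\right)^{2n/(n-D)}. \tag{1}
$$

If one row of the linear part of the dynamics is to be identified, the normalized excitation rate is at most $Ce^{-\Gamma(c)}$. If the plant is fully actuated, the regressor is the state and $\delta\le1/100$, the rate $ce^{-\Gamma(C)}$ is achievable. Here $c$ and $C$ are universal constants.

For these fully actuated plants, the largest noise ratio compatible with a polynomially small rate has three regimes:

- about $n^{-1/2}$ for reference tracking with bounded gain;
- about $n^{-1/4}$ for the best forward-looking law;
- any constant below $1/2$ with $n$ integrators.

The result is a counterpart, for excitation, of the internal model principle (Francis and Wonham, 1976) and the data-rate theorem (Tatikonda and Mitter, 2004). The universal constants are far from optimized, so it should be read as a scaling law.

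### Outline

Sections 2 and 3 state the problem and collect geometric tools. Section 4 treats arbitrary plants with bounded regressors.

- 4i) PE can be guaranteed if and only if each parameter direction can be excited separately. In that case a periodic forward-looking law suffices.
- 4ii) Two stored vectors recover the optimal rate up to a factor equal to the number of parameters.

Section 5 bounds the rate from above.

- 5i) The disturbance can choose among exponentially many separated states without changing the controller's record.
- 5ii) It can use these choices to hold the regressor close to one hyperplane.

Section 6 constructs controllers for fully actuated plants.

- 6i) Integral action is optimal among all causal controllers.
- 6ii) Amplifying the last disturbance and signalling through the plant matches the upper bound.

Section 7 combines these results, and Section 8 applies them to identification.

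## 2 Problem formulation

Consider

$$
x_{k+1}=f(x_k,u_k)+w_k,\qquad f(x,u)=f_0(x,u)+\varphi(x,u)^\top\theta,\qquad x_0=0, \tag{2}
$$

with measured state $x_k\in\mathbb R^n$, $n\ge2$, input $u_k$ in a given set $\mathcal U$, and parameter $\theta\in\mathbb R^S$. Write $\varphi_k=\varphi(x_k,u_k)\in\mathbb R^{S\times n}$. No smoothness is assumed.

The Euclidean norm is $|\cdot|$, and unit vectors are Euclidean. The norm $\|\cdot\|$ is either the maximum norm $|\cdot|_\infty$ or the scaled Euclidean norm $|\cdot|/\sqrt n$. In both cases $|x|/\sqrt n\le\|x\|\le|x|_\infty$. Fix a radius $\varepsilon>0$, put $\mathbb B=\{x:\|x\|\le\varepsilon\}$, and let

$$
\|w_k\|\le\bar w=\delta\varepsilon,\qquad 0<\delta\le1 .
$$

A causal controller is *regulating* if $u_k\in\mathcal U$ and $x_k\in\mathbb B$ for all $k$ and all such disturbances.

**Definition 1.** The *excitation rate* of a controller is $\sup_{M\ge1}\alpha_M/M$, where

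$$
\alpha_M=\inf_{j\ge0}\ \inf_{w}\ \lambda_{\min}\Big(\sum_{k=j}^{j+M-1}\varphi_k\varphi_k^\top\Big).\qquad\triangle
$$

For bounded regressors, the rate is positive exactly when the closed loop is PE with a window and a level that do not depend on the disturbance. If, from a fixed time on, consecutive blocks of length $M$ always have Gram matrix at least $\alpha I$, then the rate is at least $\alpha/M$.

**Definition 2.** For integers $b,D\ge0$, a controller has *record $(b,D)$* if

$$
u_k=\kappa_k(\zeta_0,\dots,\zeta_{k-1},x_k),\qquad
\zeta_k=\chi_k(\zeta_0,\dots,\zeta_{k-1},x_k)\in\{0,1\}^b\times\mathbb R^D,
$$

where the $\mathbb R^D$-part of $\chi_k$ is continuous in $x_k$. The maps are otherwise arbitrary. A controller with record $(0,0)$ is *forward-looking*. $\triangle$

Continuity prevents one real number from encoding the whole state. Records are never erased, so every causal controller can be realized with record $(0,n)$. The forward-looking class contains every MPC whose input is determined by $k$ and $x_k$, whatever its cost, horizon, constraints or reference.

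**Problem 3.** Determine $R(b,D)$, the supremum of the rates of regulating controllers with record $(b,D)$. Compare it with $R_\infty=R(0,n)$. $\triangle$

An empty supremum is taken to be zero.

**Remark 4.** Controllers may depend on $\theta$, as does the reference in Brüggemann and Bitmead (2020). This strengthens the upper bounds. The constructions apply with a fixed estimate $\hat\theta$ in place of $\theta$ if $\bar w$ bounds $w_k+\varphi_k^\top(\theta-\hat\theta)$. Section 8 gives such a case. $\triangle$

The upper bounds use the following assumption.

**Assumption 5.** There are a matrix $V\in\mathbb R^{S\times p}$ with orthonormal columns, $p\ge n$, a unit vector $e$, a map $g:\mathbb B\to\mathbb R^p$ and $\mu\in(0,1]$ such that, for all $x,\tilde x\in\mathbb B$ and $u\in\mathcal U$,

$$
\varphi(x,u)^\top V=e\,g(x)^\top,\qquad |g(x)|\le|x|,\qquad |g(x)-g(\tilde x)|\ge\mu|x-\tilde x|.\qquad\triangle
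$$

It holds with $g(x)=x$ and $\mu=1$ whenever the coefficients of $x$ in one state equation are among the parameters. The remaining dynamics and parameters are unrestricted. The matching constructions use a special case.

**Assumption 6.** $f(x,u)=f_0(x,u)+\Theta x$, where $\theta$ consists of one or more rows of $\Theta$ and the other rows are zero. For all $x,y\in\mathbb B$ there is $u\in\mathcal U$ with $f(x,u)=y$. $\triangle$

Under Assumption 6, $\sum\varphi_k\varphi_k^\top$ and $\sum x_kx_k^\top$ have the same smallest eigenvalue.

## 3 Preliminaries

We use the standard fact that a Euclidean ball of radius $\rho\sqrt n$ in $\mathbb R^n$ has volume at most $(\rho\sqrt{2\pi e})^n$.

### 3.1 Fibres of continuous maps

Let $\gamma_n$ be the standard Gaussian measure and $B^n$ the Euclidean unit ball. The waist inequality of Gromov (2003), see Klartag (2017, Theorem 1.1), states that every continuous map $\mathbb R^n\to\mathbb R^D$, $1\le D\le n$, has a fibre $Y$ with

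$$
\gamma_n(Y+sB^n)\ge\gamma_D(sB^D)\quad\text{for all }s>0 .
$$

**Lemma 7.** Let $F:(0,1)^n\to\mathbb R^D$ be continuous, $0\le D<n$ and $0<\rho\le1$. Some fibre of $F$ contains at least $27^{-n}\rho^{-(n-D)}$ points at mutual Euclidean distances at least $\rho\sqrt n$. $\triangle$

**PROOF.** As in Klartag (2017), apply the normal distribution function to each coordinate. This is a 1-Lipschitz homeomorphism $\mathbb R^n\to(0,1)^n$ that carries $\gamma_n$ to Lebesgue measure. With $s=\rho\sqrt n$, the waist inequality therefore gives a fibre $Y$ of $F$ with

$$
\operatorname{vol}(Y+sB^n)\ge\gamma_D([-\rho,\rho]^D)\ge(\rho/3)^D .
$$

For $D=0$ this is trivial. Balls of radius $2s$ around a maximal $s$-separated subset of $Y$ cover $Y+sB^n$, and each has volume at most $(9\rho)^n$. Comparing volumes gives the claim. $\square$

### 3.2 Random hyperplanes

We show that a random hyperplane passes very close to some point of any large separated set. The statement is related to Sudakov's minoration (Ledoux and Talagrand, 1991) and to the forbidden intersection theorem of Frankl and Rödl (1987). The proof borrows random projection from Johnson and Lindenstrauss (1984) and repeated splitting along coordinates from Mendelson and Vershynin (2003). The next lemma gives the gain from one split.

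**Lemma 8.** Let $0\le t<t+h\le1$, $0<\lambda\le1$ and $\psi(z)=e^{\lambda z}-1$. Let $d_1$ and $d_2$ each be a minimum of finitely many functions $s\mapsto|t_is+z_i|$, with $|t_i|\le t$ for $d_1$ and $t+h\le|t_i|\le1$ for $d_2$. Then, with integrals over $[-1,1]$,

$$
\int\psi(\min\{d_1,d_2\})\le\frac12\int\psi(d_1)+\frac12\Big(1-\frac{\lambda h}{500}\Big)\int\psi(d_2).\qquad\triangle
$$

**PROOF.** The zeros of $d_2$ cut $[-1,1]$ into finitely many intervals. Let $I$ be one of them, with length $\ell$, and put $H=\max_Id_2$. Either $\ell=2$, or $d_2$ vanishes at an endpoint and $H\le\ell$. Hence

$$
\int_I\psi(d_2)\le\ell\,e^{\lambda H}\min\{1,H\}\le\ell^2e^{\lambda H}.
$$

On $I$ the function $d_2$ is concave, with slopes of modulus in $[t+h,1]$. It is therefore monotone on a subinterval of length at least $\ell/2$. There $d_2-d_1$ is monotone with slope of modulus at least $h$. Consequently $|d_2-d_1|\ge h\ell/8$ on a set of length at least $\ell/4$.

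On this set, since $d_2\ge H-2$,

$$
|\psi(d_1)-\psi(d_2)|\ge e^{\lambda d_2}\big(1-e^{-\lambda h\ell/8}\big)\ge e^{\lambda H-2}\lambda h\ell/16 .
$$

As $64e^2<500$, we obtain $\int_I|\psi(d_1)-\psi(d_2)|\ge\frac{\lambda h}{500}\int_I\psi(d_2)$. Sum over $I$ and use $2\min\{y,z\}=y+z-|y-z|$. $\square$

**Lemma 9.** There are universal constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $a_1,\dots,a_N\in\mathbb R^p$ satisfy $|a_i|\le1$ and $|a_i-a_l|\ge r$ for $i\ne l$, where $0<r\le1$. Then, for a standard Gaussian vector $Z$,

$$
\mathbb E\min_i\,(Z^\top a_i)^2\le C_0N^{-c_0r^2}.\qquad\triangle
$$

**PROOF.** The left side is at most one, so we may assume $r^2\ln N\ge10$. For each $i$, at most one $l$ has $|a_i+a_l|<r/2$. We can therefore retain at least $N/2$ of the points so that $|a_i\pm a_l|\ge r/2$ for all retained $i\neq l$. Only retained indices are used below.

*Step I: projection.* Put $\nu=\lceil600\ln N\rceil$ and $h=r/300$. Let $G$ be a $\nu\times p$ standard Gaussian matrix and $y_i=Ga_i/3$. Call coordinate $j$ *good* for the pair $i\ne l$ if

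$$
|y_{ij}|\le1,\qquad|y_{lj}|\le1,\qquad\big||y_{ij}|-|y_{lj}|\big|\ge h .
$$

The last expression equals $\min_\pm|y_{ij}\pm y_{lj}|$. For a standard normal $Z_1$, a coordinate thus fails to be good with probability at most

$$
2\Pr(|Z_1|>3)+2\Pr(|Z_1|<1/50)<0.05 .
$$

By Hoeffding's inequality, more than $\nu/10$ coordinates fail for a given pair with probability at most $e^{-\nu/200}\le N^{-3}$. Also $\Pr(|y_i|^2>\nu)\le e^{-2\nu}$. So, with probability at least $1-1/N$, every pair has at least $0.9\nu$ good coordinates and every $|y_i|^2\le\nu$. Fix such a $G$.

*Step II: splitting.* Let $s$ be uniform on $[-1,1]^\nu$, and take $\lambda$ and $\psi$ as in Lemma 8. For an index set $B$, put $\Psi(B)=\mathbb E_s\,\psi(\min_{i\in B}|s^\top y_i|)$. We claim that, for integers $d\ge0$,

$$
\#B\ge2\cdot4^d\quad\Longrightarrow\quad\Psi(B)\le2e^{\lambda^2\nu/6}(1-\lambda h/1000)^d. \tag{3}
$$

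For $d=0$ this follows from $\sinh(z)/z\le e^{z^2/6}$.

Let $d\ge1$ and $m=\#B\ge8$. By averaging, some coordinate $j$ is good for at least $0.9m(m-1)$ ordered pairs in $B$. In particular, at least $0.9m$ indices have $|y_{ij}|\le1$. Order these by $|y_{ij}|$. Let $B_1$ be the first $\lceil m/4\rceil$ of them and $B_2$ the last $\lceil m/4\rceil$.

From the last index of $B_1$ to the first of $B_2$, inclusive, there are at least $0.4m$ indices. Since $0.4m(0.4m-1)>0.1m(m-1)$, coordinate $j$ is good for some pair among them. The values $|y_{ij}|$ on $B_1$ and on $B_2$ are therefore separated by at least $h$. Apply Lemma 8 in the variable $s_j$ and integrate over the other variables:

$$
\Psi(B)\le\tfrac12\Psi(B_1)+\tfrac12(1-\lambda h/500)\Psi(B_2).
$$

This proves (3) by induction.

*Step III: averaging.* Choose $d=\lfloor\log_4(N/4)\rfloor\ge\frac12\ln N$ and $\lambda=3hd/(1000\nu)\le1$. Then $\Lambda:=\lambda^2\nu\ge c'r^2\ln N\ge10c'$ for a universal $c'>0$. By (3) and $\psi(z)\ge\lambda^2z^2/2$,

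$$
\mathbb E_s\min_i(s^\top y_i)^2\le4\nu e^{-\Lambda/6}/\Lambda .
$$

For the excluded matrices $G$, bound the left side by $|Ga_i|^2/27$ for one fixed $i$. Then use Cauchy–Schwarz with $\mathbb E|Ga_i|^4\le3\nu^2$. Given $s$, the vector $G^\top s$ is distributed as $|s|Z$, and $\mathbb E|s|^2=\nu/3$. Hence

$$
\mathbb E\min_i(Z^\top a_i)^2=\frac{27}{\nu}\,\mathbb E_{G,s}\min_i(s^\top y_i)^2\le\frac{108}{\Lambda}e^{-\Lambda/6}+\sqrt{3/N},
$$

which has the required form. $\square$

### 3.3 Reference directions

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$, and let $z_+=\max\{z,0\}$.

**Lemma 10.** There are universal $c_1,C_1>0$ such that, for each $\tau\in[0,1/2]$, some finite list $s_1,\dots,s_P$ with $\|s_i\|\le1$ satisfies

$$
\frac1P\sum_{i=1}^P\big(|v^\top s_i|-\tau\|v\|_*\big)_+^2\ge c_1e^{-C_1n\tau^2}\quad\text{for all unit }v.\qquad\triangle
$$

**PROOF.** For the maximum norm, list all sign vectors. By symmetry assume $v\ge0$, and put $Y=v^\top s-\tau|v|_1$. Let $\mathbb E_\tau$ refer to independent signs with mean $\tau$. Then $\mathbb E_\tau Y=0$, $\mathbb E_\tau Y^2\ge3/4$ and $\mathbb E_\tau Y^4\le6$. Hölder's inequality gives $\mathbb E_\tau Y_+=\frac12\mathbb E_\tau|Y|\ge1/8$. The density of the biased law with respect to the uniform law has second moment $(1+\tau^2)^n$. By Cauchy–Schwarz, $\mathbb E_0Y_+^2\ge e^{-n\tau^2}/64$.

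For the scaled Euclidean norm, $\|v\|_*=\sqrt n$. Let $s$ be uniform on the sphere $|s|=\sqrt n$. Then $t=v^\top s/\sqrt n$ has density at least $c'\sqrt n(1-t^2)^{n/2}$, with $c'$ universal. On the interval $1/8\le\sqrt n(t-\tau)\le1/4$, this is at least $c'\sqrt n\,e^{-2n\tau^2-1/8}$. Integrating over the interval proves the bound for the mean over the sphere. The integrand is jointly continuous in $(v,s)$ on a compact set, so a finite list approximates this mean uniformly in $v$. $\square$

## 4 Existence of a persistently exciting controller

In this section we assume only that $\varphi\varphi^\top\le\beta I$ on $\mathbb B\times\mathcal U$. The next definition is a worst-case version of output reachability (Green and Moore, 1986) and of the directional controllability condition of Mania et al. (2022).

**Definition 11.** The plant is *robustly output reachable*, with horizon $N$ and level $\alpha>0$, if there is a set $\mathcal X\subseteq\mathbb B$ containing $0$ with the following property. For each unit $z\in\mathbb R^S$, some feedback laws $\kappa^z_0,\dots,\kappa^z_{N-1}:\mathcal X\to\mathcal U$ keep $\mathcal X$ invariant and ensure

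$$
\sum_{k=0}^{N-1}|\varphi_k^\top z|^2\ge\alpha
$$

from every initial state in $\mathcal X$ and for every disturbance. $\triangle$

**Proposition 12.** The following are equivalent.

1. $R_\infty>0$.
2. The plant is robustly output reachable.
3. Some periodic forward-looking regulating controller has a positive rate. $\triangle$

**PROOF.** *1 implies 2.* Take a regulating controller, a horizon $N$ with $\alpha_N>0$, and any $\alpha\in(0,\alpha_N)$. Let $\mathcal X$ be the set of states that can occur under this controller. For $x\in\mathcal X$, let $\mathcal U(x)$ be the nonempty set of inputs with $f(x,u)+w\in\mathcal X$ for all $\|w\|\le\bar w$. Given $z$, define $W_0=0$ and

$$
W_{i+1}(x)=\sup_{u\in\mathcal U(x)}\Big[|\varphi(x,u)^\top z|^2+\inf_{\|w\|\le\bar w}W_i(f(x,u)+w)\Big].
$$

By induction, $W_i(x)$ is at least the worst-case sum that the given controller collects in $i$ steps after any history ending at $x$. So $W_N\ge\alpha_N$ on $\mathcal X$. Inputs within $(\alpha_N-\alpha)/N$ of each supremum give the required laws. They form a min-max MPC with shrinking horizon.

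*2 implies 3.* Choose a finite net of the unit sphere with mesh $\frac12\sqrt{\alpha/(N\beta)}$. Cycle through its points $z$, applying $\kappa^z$ for $N$ steps each. The Gram matrix $G$ of such a block satisfies $z^\top Gz\ge\alpha$ and $G\le N\beta I$. For a unit $v$ and the block of the nearest $z$, it follows that $|G^{1/2}v|\ge\sqrt\alpha/2$. Every period thus has Gram matrix at least $\alpha I/4$.

*3 implies 1* is immediate. $\square$

Looking forward is therefore always enough for a positive rate. However, the net has exponentially many points in $S$. A small memory avoids the resulting loss.

**Proposition 13.** For every positive $R<R_\infty/S$, there is a periodic regulating controller with rate at least $R$ whose only memory is two vectors in $\mathbb R^S$. $\triangle$

**PROOF.** By the preceding proof, Definition 11 holds with $\alpha/N>SR$. For each coordinate vector $e_i$ in turn, run $J$ blocks of $N$ steps. In block $j$, excite the direction of $z_j$, or any direction if $z_j=0$, where

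$$
z_0=0,\qquad z_{j+1}=z_j+\eta(e_i-G_jz_j)
$$

and $G_j$ is the Gram matrix of that block. This is the least-mean-squares error recursion with constant forcing. It needs only $z_j$ and the running sum that forms $G_jz_j$.

Take $0<\eta\le1/(N\beta)$ and $J=\lceil\eta^{-2}\rceil$. Since $z_j^\top G_jz_j\ge\alpha|z_j|^2$, we have $|(I-\eta G_j)z_j|^2\le(1-\eta\alpha)|z_j|^2$. Hence $|z_j|\le2/\alpha$. Write $\langle\cdot\rangle$ for the mean over $0\le j<J$. Summing the increments of $z_j$ and of $|z_j|^2$ gives

$$
\langle Gz\rangle=e_i+O(\eta),\qquad\langle z^\top Gz\rangle\le\langle e_i^\top z\rangle+O(\eta),
$$

uniformly in the disturbance. Because $e_i^\top z_j\le\frac12z_j^\top G_jz_j+\frac1{2\alpha}$, we get $\langle z^\top Gz\rangle\le1/\alpha+O(\eta)$.

For unit $v$, Cauchy–Schwarz gives $(v^\top\langle Gz\rangle)^2\le\langle v^\top Gv\rangle\langle z^\top Gz\rangle$. Thus $\langle v^\top Gv\rangle\ge\alpha v_i^2-O(\eta)$. Summing over $i$ shows that the rate is at least $\alpha/(SN)-O(\eta)$. Choose $\eta$ small. $\square$

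## 5 Loss of excitation under bounded noise

### 5.1 Reference tracking with bounded gain

A forward-looking controller has *gain at most $L$* if each map $F_k(x)=f(x,\kappa_k(x))$ is $L$-Lipschitz in $\|\cdot\|$ on the states that can occur at time $k$. This case follows from a counting argument over sign vectors, of the kind used by Dahleh et al. (1993) and Poolla and Tikku (1994).

**Proposition 14.** Let Assumption 5 hold with $g(x)=x$. Consider a regulating forward-looking controller with gain at most $L$, and put $\Gamma_L=n\delta^2/(1+L)^2$. Its rate is at most $\sqrt6\,\varepsilon^2e^{-\Gamma_L/4}$. Moreover, $\alpha_M=0$ for all $M<\frac12e^{\Gamma_L/2}$. $\triangle$

**PROOF.** Let $x_k^\circ$ be the undisturbed trajectory. Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$, and put $X_k=v^\top x_k^\circ$ and $t=\bar w\sqrt n/(1+L)$. Then $\mathbb EX_k^4\le3\varepsilon^4$, and Hoeffding's inequality gives $\Pr(|X_k|>t)\le2e^{-\Gamma_L/2}$.

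Set $x_k=x_k^\circ-X_kv$ if $|X_k|\le t$, and $x_k=x_k^\circ$ otherwise. Since $\|x_k-x_k^\circ\|\le\bar w/(1+L)$, induction gives $\|x_{k+1}-F_k(x_k)\|\le\bar w$. So $(x_k)$ is a closed loop trajectory, and $v^\top x_k=0$ unless $|X_k|>t$.

By Cauchy–Schwarz, $\mathbb E(v^\top x_k)^2\le\sqrt6\,\varepsilon^2e^{-\Gamma_L/4}$. Summing over a window proves the first claim. A union bound proves the second. $\square$

### 5.2 Arbitrary controllers with a limited record

Without a gain bound, the correction $-X_kv$ reveals $v$, and the controller can excite that direction at the next step. The disturbance must instead choose among states that provoke nearly the same response.

**Lemma 15.** Consider a regulating controller with record $(b,D)$, $D<n$, and put

$$
\rho=\big(\delta2^{-b/n}/1000\big)^{n/(n-D)} .
$$

There are finite sets $A_1,A_2,\ldots\subseteq\mathbb B$ with two properties.

1. Each has at least $e^n$ points, at mutual Euclidean distances at least $\rho\bar w\sqrt n/2$.
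2. Every sequence with $x_0=0$ and $x_k\in A_k$ for $k\ge1$ is a closed loop trajectory for a disturbance with $|w_k|_\infty\le\bar w/2$. $\triangle$

**PROOF.** Tile $\mathbb R^n$ by cubes of side $\bar w/2$. The tiles that meet $\mathbb B$ lie in the Euclidean ball of radius $(\varepsilon+\bar w/2)\sqrt n$. Comparing volumes, there are at most $(13/\delta)^n$ of them.

We maintain the following hypothesis at time $k$. All selections from $A_1,\dots,A_{k-1}$ are trajectories as in property 2, they all produce the same records $\zeta_0,\dots,\zeta_{k-1}$, and they all place $f(x_{k-1},u_{k-1})$ in the same tile $T_k$. This holds for $k=1$.

Under the hypothesis, each $x\in T_k$ can occur as $x_k$ with $|w_{k-1}|_\infty\le\bar w/2$. Because the controller is regulating, both $x$ and

$$
F(x)=f\big(x,\kappa_k(\zeta_0,\dots,\zeta_{k-1},x)\big)
$$

lie in $\mathbb B$.

Apply Lemma 7, after scaling, to the real part of the new record on the interior of $T_k$. It provides at least $2^b(1000/(27\delta))^n$ points with the required separation and the same real part. Sort them by their $b$ recorded bits and by the tile containing $F(x)$. There are at most $2^b(13/\delta)^n$ classes, and $1000/(27\cdot13)>e$. Let $A_k$ be a largest class and $T_{k+1}$ its tile. The hypothesis then holds at time $k+1$. $\square$

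**Proposition 16.** There are universal $c,C>0$ such that the following holds under Assumption 5. For every regulating controller with record $(b,D)$, $D<n$, and every $M$, there are a unit $v\in\mathbb R^p$ and a disturbance with $|w_k|_\infty\le\bar w/2$ for which

$$
\sum_{k=1}^M|\varphi_k^\top Vv|^2=\sum_{k=1}^M\big(v^\top g(x_k)\big)^2\le CM\varepsilon^2e^{-\mu^2\Gamma(c)}.\qquad\triangle \tag{4}
$$

**PROOF.** Take the sets of Lemma 15. The vectors $g(x)/(\varepsilon\sqrt n)$, $x\in A_k$, have length at most one and mutual distances at least $r=\mu\rho\delta/2$. Let $v$ be uniform on the unit sphere of $\mathbb R^p$. By Lemma 9 and homogeneity,

$$
\mathbb E\min_{x\in A_k}\big(v^\top g(x)\big)^2\le\frac{n\varepsilon^2}{p}\,C_0e^{-c_0r^2n}\le C_0\varepsilon^2e^{-\mu^2\Gamma(c)},
$$

with $c=\sqrt{c_0}/2000$. The last inequality uses $p\ge n$ and $n/(n-D)\ge1$.

The sets $A_k$ do not depend on $v$. So, for some $v$, the sum of these minima over $k=1,\dots,M$ is at most $M$ times the bound. By Lemma 15, the minimizers form a closed loop trajectory. $\square$

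**Remark 17.** The proof uses only half of the disturbance bound. The other half can cancel any causal modification of the input that changes $f(x_k,u_k)$ by at most $\bar w/2$. Thus (4) also holds for a certainty-equivalence MPC whose estimate affects the next state by no more than this, relative to a regulating forward-looking law. Furthermore, a guarantee for all estimate sequences near $\theta$, such as Corollary 19 of Brüggemann and Bitmead (2020), includes the forward-looking case $\hat\theta_k\equiv\theta$. $\triangle$

## 6 Recovery of excitation

Assumption 6 holds throughout this section. We describe a controller by its target $y_k=f(x_k,u_k)$, which a one-step tracking MPC can realize. Then $x_{k+1}=y_k+w_k$. All controllers below are periodic and use at most their latest record.

### 6.1 Integral action

**Proposition 18.** $R_\infty=\varepsilon^2(1-2\delta)_+^2$. For $\delta<1/2$, this value is approached by

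$$
y_k=r_k-\xi_k,\qquad\xi_{k+1}=\xi_k+x_{k+1}-r_k,\qquad\xi_0=0, \tag{5}
$$

with suitable periodic references $r_k$. $\triangle$

**PROOF.** A regulating controller must have $\|y_k\|\le\varepsilon-\bar w$. A disturbance that shrinks $y_k$ towards zero gives $\|x_k\|\le(\varepsilon-2\bar w)_+$ for all $k$. The upper bound follows from $\lambda_{\min}\le\operatorname{trace}/n$.

Now let $\delta<1/2$ and $a=\varepsilon-2\bar w$. The first $n$ columns of a Sylvester–Hadamard matrix of order $P$, with $n\le P<2n$, give sign vectors $s_1,\dots,s_P$ with $\sum s_is_i^\top=PI$. Let $r_k$ cycle through the values $as_i$, holding each for $J$ steps.

With $w_{-1}=0$, (5) gives $\xi_k=w_{k-1}$ and $x_{k+1}=r_k+w_k-w_{k-1}$. So the controller is regulating. The mean state over hold $i$ differs from $as_i$ by at most $2\bar w\sqrt n/J$ in Euclidean norm. By the inequalities of Jensen and Minkowski, any $P$ consecutive holds satisfy

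$$
\lambda_{\min}\Big(\sum x_kx_k^\top\Big)\ge PJ\big(a-2\bar w\sqrt n/J\big)_+^2 . \tag{6}
$$

Let $J\to\infty$. $\square$

### 6.2 Amplifying the last disturbance

The remaining constructions consist of phases, with time counted from the start of each phase.

**Lemma 19.** Let $a>0$, $0<h\le1$ and $0\le\tau\le1/2$. Suppose that, for every $\|s\|\le1$, there is a phase of $2J$ steps which, from any state in $\mathbb B$ and for every disturbance, stays in $\mathbb B$ and ensures

$$
\Big\|\frac1J\sum_{j=1}^J(x_{2j-1}+hx_{2j})-as\Big\|\le a\tau . \tag{7}
$$

Then cycling through the list of Lemma 10 gives a rate of at least $\frac14c_1a^2e^{-C_1n\tau^2}$. $\triangle$

**PROOF.** For unit $v$, (7) and Cauchy–Schwarz give

$$
a^2\big(|v^\top s|-\tau\|v\|_*\big)_+^2\le\frac{1+h^2}{J}\sum_{i=1}^{2J}(v^\top x_i)^2\le\frac4{2J}\sum_{i=1}^{2J}(v^\top x_i)^2 .
$$

Average over the list. $\square$

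**Proposition 20.** Let $\delta\le1/3$ and $1\le L\le(1-\delta)/\delta$. Some regulating forward-looking controller with gain at most $L$ has a rate of at least $\frac19c_1\varepsilon^2\exp(-3C_1n\delta^2/L^2)$. $\triangle$

**PROOF.** Put $a=\varepsilon-\bar w\ge2\varepsilon/3$. Use $y_0=as$ and $y_1=-L(x_1-as)=-Lw_0$. Both targets have norm at most $a$, and

$$
x_1+x_2/L=as+w_1/L .
$$

Apply Lemma 19 with $J=1$, $h=1/L$ and $\tau=\bar w/(aL)$. $\square$

This matches the exponent of Proposition 14 up to a constant factor. At the largest admissible gain, the exponent is of order $n\delta^4$.

### 6.3 Signalling through the plant

For a general record, we integrate $D$ coordinates exactly and feed back a quantized disturbance in the others. The quantized value is passed to the next step partly in the $b$ bits and partly through the plant. Signalling through the state goes back to Witsenhausen (1968), and coding with side information by colouring to Witsenhausen (1976).

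**Proposition 21.** There are universal $c,C>0$ such that $R(b,D)\ge c\,\varepsilon^2e^{-\Gamma(C)}$ for all $b\ge0$, $D<n$ and $\delta\le1/100$. $\triangle$

**PROOF.** Scale so that $\varepsilon=1$. Split $x=(x',x'')\in\mathbb R^D\times\mathbb R^{n-D}$, and measure each part by padding it with zeros. Put

$$
K=\big(2^b(16\delta)^{-D}\big)^{1/(n-D)}\ge1,\qquad\sigma=16\delta/K,\qquad h=8\delta .
$$

*Step I: the code.* Take a maximal $\sigma$-separated set $\mathcal N\subset\mathbb R^{n-D}$ containing $0$, and a nearest-point map $Q$ onto it. Then $\|Q(z)-z\|\le\sigma$ and $\|Q(z)\|\le2\|z\|$.

Colour $\mathcal N$ so that distinct points within distance $4\delta$ have different colours. If $K<4$, one colour suffices. Otherwise, a ball of radius $4\delta$ contains at most $(1+8\delta/\sigma)^{n-D}\le K^{n-D}$ points of $\mathcal N$. Greedy colouring thus uses at most $K^{n-D}$ colours in either case.

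Let $\mathcal C$ be a maximal subset of $\{\|x'\|\le1/8\}$ with mutual distances greater than $2\delta$. By a volume comparison, $\#\mathcal C\ge(16\delta)^{-D}$. We can therefore assign to each colour a distinct element of $\{0,1\}^b\times\mathcal C$.

*Step II: one phase.* Put $r=s/8$, $w_{-1}=0$ and $\xi_0=0$. For $i=0,\dots,2J-1$, define

$$
\begin{aligned}
i\text{ even:}&\quad q_i=Q(w''_{i-1}), & y_i&=r+(\omega_i-\xi_i,\,-hq_i), & \xi_{i+1}&=\xi_i+x'_{i+1}-r',\\
i\text{ odd:}&\quad q_i=Q(-w''_{i-1}/h), & y_i&=(\omega_i,\,q_i), & \xi_{i+1}&=\xi_i+hx'_{i+1}.
\end{aligned}
$$

Here $\omega_i\in\mathcal C$ is the codeword assigned to the colour of $q_i$. At time $i$, the controller records $\xi_i$ and the $b$ bits assigned to that colour. The real part of this record is affine in $x_i$.

At time $i+1$, the record and $x'_{i+1}$ determine $\omega_i+w'_i$. This determines $\omega_i$, and hence the colour of $q_i$. For even $i$ we have $\|q_i\|\le2\delta$, and for odd $i$ we have $\|q_i-x''_{i+1}\|\le\delta$. So $q_i$ lies in a known ball of radius $2\delta$, within which its colour identifies it. The controller thus recovers $y_i$ and $w_i$, and can compute $y_{i+1}$. It has record $(b,D)$.

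*Step III: the estimates.* For even $i$,

$$
\xi_{i+2}=\omega_i+w'_i+h(\omega_{i+1}+w'_{i+1}),
$$

which has norm at most $1/4$. Hence $\|y_i\|\le1/2+2h\delta$ for even $i$. For odd $i$, $\|y_i\|\le1/8+2\delta/h=3/8$. The state therefore stays in $\mathbb B$.

Consider $\sum_{i\text{ even}}(x_{i+1}+hx_{i+2}-r)$. Its first part is $\xi_{2J}$. In its second part, each term is

$$
-hq_i+w''_i+hq_{i+1}+hw''_{i+1}=h(w''_{i+1}-w''_{i-1})+\Delta_i,\qquad\|\Delta_i\|\le2h\sigma .
$$

The differences telescope, so the whole sum has norm at most $1+2h\sigma J$. For $J\ge1/(2h\sigma)$, (7) holds with $a=1/8$ and

$$
\tau=32h\sigma=\frac{4096\,\delta^2}{K}=256\,\delta\big(16\,\delta\,2^{-b/n}\big)^{n/(n-D)}\le\frac12 .
$$

Finally, $C_1n\tau^2\le\Gamma(C)$ for $C=4096\max\{1,\sqrt{C_1}\}$. Apply Lemma 19. $\square$

## 7 The price of looking forward

The preceding sections give the main result, with $\Gamma$ as in (1).

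**Theorem 22.** There are universal constants $c,C>0$ such that the following hold for all $n\ge2$, $b\ge0$ and $0\le D<n$.

1. Under Assumption 5,
$$R(b,D)\le C\varepsilon^2e^{-\mu^2\Gamma(c)}.$$
2. Under Assumption 6, if $\delta\le1/100$,
$$c\,\varepsilon^2e^{-\Gamma(C)}\le R(b,D)\le C\varepsilon^2e^{-\Gamma(c)}.$$
3. Under Assumption 6, $R_\infty=\varepsilon^2(1-2\delta)_+^2$. For $\delta<1/2$, it is approached with $n$ integrators. $\triangle$

**PROOF.** Part 1 follows by dividing (4) by $M$, since $Vv$ is a unit vector. Assumption 6 implies Assumption 5 with $\mu=1$, so part 2 follows from part 1 and Proposition 21. Common constants can be chosen because $\Gamma$ is increasing. Part 3 is Proposition 18. $\square$

Along a sequence of plants with $n\to\infty$, call a rate *polynomial* if it is at least $\varepsilon^2n^{-O(1)}$.

**Corollary 23.** Let Assumption 6 hold and $\delta\le1/100$.

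1. Forward-looking controllers with a fixed gain bound $L\ge1$ can achieve a polynomial rate if and only if $\delta=O((\ln n/n)^{1/2})$.
2. Arbitrary forward-looking controllers can do so if and only if $\delta=O((\ln n/n)^{1/4})$.
3. For fixed $\delta$ and $D=0$, it is possible if and only if $b\ge\frac n2\log_2(n/\ln n)-O(n)$.
4. For fixed $\delta$ and $b=0$, it requires $D\ge n-O(n/\ln n)$. $\triangle$

**PROOF.** Part 1 follows from Propositions 14 and 20. For the others, Theorem 22 shows that $\Gamma(c)=O(\ln n)$ is necessary and $\Gamma(C)=O(\ln n)$ is sufficient. Solve these relations using (1). $\square$

The gap is not confined to fully actuated plants. Take any family with bounded regressors that satisfies Assumption 5 with fixed $\mu$ and $\delta$. If $S=n^{O(1)}$ and $R_\infty$ is polynomial, Proposition 13 gives a polynomial rate with two stored vectors. By Theorem 22, every forward-looking rate is exponentially small.

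## 8 Identification example

Consider

$$
x_{k+1}=u_k+e_1\theta^\top x_k+w_k,\qquad|\theta|\le\tfrac14,\qquad|w_k|_\infty\le\delta\varepsilon,\qquad\delta\le\tfrac1{100},
$$

with $\mathcal U=\mathbb R^n$ and the regulation requirement $|x_k|\le\varepsilon\sqrt n$. The parameter is now unknown to the controller. Without any data, the estimate $\hat\theta=0$ has error at most $1/4$.

**Corollary 24.** Let $c,C$ be the constants of Proposition 16.

1. One controller of the form (5) regulates the plant for every $\theta$. After at most $14n^{3/2}$ samples, least squares has error at most $8\delta$.
2. For every regulating controller with record $(b,D)$, $D<n$, and every $M\le4\delta^2e^{\Gamma(c)}/C$, every estimator based on all of $x_0,u_0,\dots,u_M,x_{M+1}$ has worst-case error at least $1/4$. $\triangle$

**PROOF.** Use the scaled Euclidean norm. While $x_k\in\mathbb B$, the term $w_k+e_1\theta^\top x_k$ has norm at most $3\varepsilon/8$. Apply (5) with $u_k=y_k$, this disturbance bound, $a=\varepsilon/4$ and $J=\lceil6\sqrt n\rceil$. By induction, the state stays in $\mathbb B$.

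By (6), the Gram matrix of $x_1,\dots,x_{PJ}$ is at least $PJ(\varepsilon/8)^2I$, and $PJ\le14n^{3/2}$. The noise in the first state equation has energy at most $PJ\delta^2\varepsilon^2$. The least squares error is therefore at most $8\delta$.

For part 2, the proofs of Lemma 15 and Proposition 16 use only componentwise bounded disturbances and the bound $|x_k|\le\varepsilon\sqrt n$. They apply here with $\theta=0$. By (4), there are a unit $v$ and a trajectory with $|w_k|_\infty\le\delta\varepsilon/2$ and $|v^\top x_k|\le2\delta\varepsilon$ for $k\le M$. The same data arise for $\theta=\pm v/4$, with the admissible disturbances $w_k-e_1\theta^\top x_k$. Any estimate is at distance at least $1/4$ from one of these two parameters. $\square$

For fixed $\delta$, a forward-looking controller thus needs exponentially many samples before any estimator can improve on the prior bound. This holds even though the estimator may store everything.

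The explicit constants of Proposition 14 show the effect at a finite size. Under Assumption 6, take $n=400$, $\delta=0.3$ and any regulating forward-looking controller with gain at most $0.2$. Then $\Gamma_L=25$, and some disturbance makes the Gram matrix singular over $130\,000$ consecutive samples, whatever the reference. Controller (5), with $P=512$ and $J=60$, guarantees $0.04\,\varepsilon^2$ per sample over each period of $30\,720$ samples.

## 9 Conclusion

For plants with bounded regressors, past data are not needed for persistent excitation to be achievable. They can, however, decide its strength. When a row of the linear dynamics is to be identified and the noise ratio is fixed, every forward-looking guarantee decays exponentially with the state dimension. For fully actuated plants with the state as regressor, Theorem 22 gives the trade-off between noise, recorded bits and recorded real numbers for $\delta\le1/100$, and integral action approaches the optimum.

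Three questions remain open: matching constructions for underactuated plants, realistic constants in Lemma 9, and the value of randomized controllers against disturbances that cannot anticipate the random choices.
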